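\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sharp frequency bounds for coexisting fast and slow gamma oscillations\\
in a mean-field model of inhibitory neurons with fast synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gamma activity in the hippocampus comes in a slow and a fast band. Bi, Segneri,
di Volo and Torcini have proposed that one inhibitory population of quadratic
integrate-and-fire neurons can produce both. In their mean-field model, which has
Lorentzian in-degrees and a positive drive, the slow rhythm corresponds to a stable
focus and the fast one to a coexisting limit cycle. Here we ask how far apart the two
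frequencies can be in this model. We prove that every periodic solution is slower than
an uncoupled neuron, whatever the inhibitory strength, the heterogeneity and the
synaptic time course, delays included. For exponential synapses, let $\gamma\tau$ be
the dimensionless product of heterogeneity and synaptic time, which is
$4\times10^{-4}$ in the original example. Whenever $\gamma\tau\le1/2$, the ratio of
the fast to the slow frequency is less than $\sqrt{2(1+2\gamma\tau)}$. In the balanced
limit of large in-degree, with bounded synaptic time, the largest possible ratio tends
to $\sqrt2$, that is, to half an octave. To show that the constants are optimal we
construct stable limit cycles that coexist with the stable focus and realize every
ratio in $(0,\sqrt2)$.
\end{abstract}

\maketitle

\section{Introduction}

Networks of inhibitory interneurons are a principal source of gamma oscillations in
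the brain \cite{buzsaki}. In the hippocampus these oscillations are split into bands.
The slow and the fast band have been placed at 25--50 Hz and 65--140 Hz in
\cite{colgin}, and at 30--50 Hz and 50--90 Hz in \cite{belluscio}, where a third band
reaching 150 Hz is also described. In both studies the centres of the first two bands
differ by a factor of at least $1.75$.

Circuits with two classes of interneurons can support more than one rhythm
\cite{keeley,sarkar}. A more economical mechanism was found by Bi, Segneri, di Volo
and Torcini \cite{bi} in one sparse population of quadratic integrate-and-fire (QIF)
neurons with one synaptic time. Building on the reductions of
\cite{ott,montbrio,devalle,divolo}, they described the network by a three-dimensional
mean field (MF). Numerical continuation showed that a stable limit cycle and a stable
focus coexist next to a sub-critical Hopf bifurcation. In their network simulations
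the cycle appears as fast gamma, while fluctuations excite the focus and produce slow
gamma near its relaxation frequency. They suggested that delays or further inhibitory
populations could extend the repertoire of the model, possibly up to ripples.

Later studies of inhibitory QIF networks have refined the description of the
fluctuations, through Fokker--Planck \cite{divolo2,feld} and shot-noise
\cite{goldobin,goldobin2} equations. As for the frequency of collective oscillations
(COs), analytical expressions are available for special solutions: relaxation towards
the focus \cite{divolo}, Hopf points \cite{devalle,bi}, fully synchronized networks
\cite{chow}, and certain states of identical neurons with delay \cite{delay}. We are
not aware of a bound covering all limit cycles of the heterogeneous MF, nor of a proof
of the coexistence reported in \cite{bi}. It has thus remained unclear whether other
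parameters could pull the two rhythms much further apart.

We show that, in the MF with fast synapses, they cannot. First, no periodic solution
reaches the firing frequency of an uncoupled neuron (Theorem~\ref{t1}). This holds for
every synaptic time course, although the Lorentzian tail contains arbitrarily fast
neurons. Second, for exponential synapses with $\gamma\tau\le1/2$, where $\gamma$ and
$\tau$ are the rescaled heterogeneity and synaptic time, the ratio of coexisting
frequencies is less than $\sqrt{2(1+2\gamma\tau)}$ (Theorem~\ref{t2}). Third, for
small $\tau$ a stable cycle does coexist with the stable focus in an explicit window
of parameters (Theorem~\ref{t3}). This construction shows that the first bound and
the constant $\sqrt2$ are optimal.

The main step is a nonlinear inequality: a population driven at or above its free
frequency responds with a smaller relative modulation than that of its input. We prove
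it for homogeneous couplings and for couplings of zero median. These two cases are the
edges of a quadrant in which the firing rate is a harmonic function of the parameters,
and the maximum principle gives all other cases. Several tools are borrowed. The
description of periodic responses by M\"obius maps is taken from
\cite{omelchenko,laing}. Their harmonic dependence on a complex parameter is classical
for Weyl functions \cite{johnson}. Invariant discs for Riccati equations appear in
\cite{finster}, and the use of the ratio of maximum to minimum in contraction
arguments goes back to \cite{birkhoff}.

Section~II introduces the model and the quantities to be compared. Section~III bounds
the slow frequency from below and the fast frequency from above. Section~IV deals with
their ratio and with the optimality of the bounds, and Sec.~V discusses consequences
and limitations. The limit cycle is constructed in Appendix~A, while Appendix~B
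extends the first bound to several populations.

\section{Methods}

\subsection{The mean-field model}

In the network of \cite{bi} the neurons have membrane time $\tau_m$ and receive a
constant current $I=I_0\sqrt K$. Their in-degrees follow a Lorentzian of median $K$ and
half-width $\Delta_0\sqrt K$, and the inhibitory synapses have strength $J_0/\sqrt K$
and decay time $\tau_d$. All these parameters are positive. The MF for the firing rate
$R$, the mean potential $V$ and the synaptic field $Y$ is
\begin{subequations}\label{mf0}
\begin{align}
\tau_m\dot R&=\Delta_0J_0Y/\pi+2RV,\\
\tau_m\dot V&=V^2+\sqrt K\,(I_0-J_0\tau_mY)-(\pi\tau_mR)^2,\\
\tau_d\dot Y&=R-Y .
\end{align}
\end{subequations}
We measure time in units of $\tau_m/\sqrt I$, put
$(x,v,y)=(\pi\tau_mR,V,\pi\tau_mY)/\sqrt I$, and define
\[
g=\frac{J_0\sqrt K}{\pi\sqrt I},\qquad
\gamma=\frac{\Delta_0J_0}{\pi\sqrt I},\qquad
\tau=\frac{\tau_d\sqrt I}{\tau_m},\qquad\text{so that}\quad
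\gamma\tau=\frac{\Delta_0J_0\tau_d}{\pi\tau_m}.
\]
The equations become
\begin{equation}\label{mf}
x'=\gamma y+2xv,\qquad v'=v^2+1-gy-x^2,\qquad \tau y'=x-y .
\end{equation}
With $W=v+ix$ the first two of them read
\begin{equation}\label{ric}
W'=W^2+1-\lambda y,\qquad \lambda=g-i\gamma .
\end{equation}
We only consider solutions with $x>0$, so that $W$ lies in the upper half-plane
$\mathbb H$. A general synaptic time course is described by coupling \eqref{ric} to
\begin{equation}\label{ker}
y(t)=\int_{[0,\infty)} x(t-s)\,m(ds),
\end{equation}
where $m$ is a probability measure. This includes rise times and fixed or distributed
delays. Periodic solutions of \eqref{mf} satisfy \eqref{ker} with
$m(ds)=e^{-s/\tau}ds/\tau$.

\subsection{Frequencies and modulation depth}

An uncoupled neuron has rescaled period $\pi$, which corresponds to the free frequency
\[
\nu_F=\frac{\sqrt{I_0}\,K^{1/4}}{\pi\tau_m}.
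\]
A CO is a nonconstant periodic solution of the MF, stable or not. If its minimal
rescaled period is $T$, its frequency is $\nu_O=\pi\nu_F/T$. A fixed point is called
stable if all its eigenvalues have negative real part. If two of them have imaginary
parts $\pm\omega$ with $\omega>0$, it is a focus with relaxation frequency
$\nu_D=\omega\nu_F/2$. In \cite{bi}, $\nu_O$ is identified with fast gamma and $\nu_D$
with slow gamma.

The modulation depth of a positive, continuous, periodic function $f$ is
\[
Q[f]=\max f/\min f .
\]
Averaging cannot increase it, so \eqref{ker} implies $Q[y]\le Q[x]$.

\section{Frequencies of the mean-field model}

\subsection{The asynchronous state and the slow frequency}

The fixed point of \eqref{mf} has $v_*=-\gamma/2$ and $y_*=x_*$, where $x_*$ is the
positive root of $x_*^2+gx_*=1+\gamma^2/4$. With $k=1/\tau$, its characteristic
polynomial is
\begin{equation}\label{char}
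P(\Lambda)=\Lambda(\Lambda+\gamma)(\Lambda+\gamma+k)+4x_*^2(\Lambda+k)+2gx_*k
=\Lambda^3+c_2\Lambda^2+c_1\Lambda+c_0 ,
\end{equation}
where $c_2=k+2\gamma$, $c_1=\gamma(\gamma+k)+4x_*^2$ and
$c_0=k(2+2x_*^2+\gamma^2/2)$. By the Routh--Hurwitz criterion the fixed point is
stable exactly when $c_2c_1>c_0$, that is, when
\begin{equation}\label{rh}
2\tau<\gamma\left(1+\tfrac52\gamma\tau+2\gamma^2\tau^2\right)
+\tau x_*^2\,(2+8\gamma\tau).
\end{equation}

\begin{proposition}\label{p1}
If $\gamma\tau\le1/2$ and the fixed point is stable, then it is a focus and
\begin{equation}\label{om}
\omega^2\ \ge\ \frac{c_0}{c_2}-\frac{\gamma^2}{4}
=\frac{2+2x_*^2+(1-2\gamma\tau)\gamma^2/4}{1+2\gamma\tau}.
\end{equation}
\end{proposition}

\begin{proof}
Since $k\ge2\gamma$, we have $P(-k)=k\gamma(k-\gamma)+2gx_*k>0$. Hence $P$ has a real
root $-r$ with $r>k$, and
\[
P(\Lambda)=(\Lambda+r)(\Lambda^2+2d\Lambda+c_0/r),\qquad 2d=c_2-r .
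\]
Stability gives $d>0$. The right side of \eqref{om} is positive, so it suffices to
show that $c_0/r-d^2\ge c_0/c_2-\gamma^2/4$. This is the same as
\begin{equation}\label{aux}
\frac{2dc_0}{rc_2}\ge d^2-\frac{\gamma^2}4 .
\end{equation}
Put $\sigma=2d-\gamma=k+\gamma-r$. If $\sigma\le0$, then \eqref{aux} is obvious. If
$\sigma>0$, its right side is at most $\sigma d$, and $P(-r)=0$ reads
\[
\sigma r(r-\gamma)=4x_*^2(\gamma-\sigma)-2gx_*k\le4x_*^2\gamma .
\]
As $r-\gamma\ge\gamma$, we get $\sigma r\le4x_*^2$. Together with $c_2\le2k$ and
$c_0\ge4x_*^2k$ this gives $\sigma rc_2\le2c_0$, which proves \eqref{aux}.
\end{proof}

\subsection{Response to a periodic input}

We now open the feedback loop and regard $y$ in \eqref{ric} as a given positive,
continuous, $T$-periodic function. The substitution $W=-u'/u$ gives
\begin{equation}\label{hill}
u''=(\lambda y-1)u,\qquad |u|^2x=-\Im(u'\bar u),\qquad
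\big(-\Im(u'\bar u)\big)'=\gamma y|u|^2 .
\end{equation}
For $\gamma>0$ the period map of \eqref{ric} is therefore a M\"obius map that sends
the closed upper half-plane, including $\infty$, into $\mathbb H$. By the
Schwarz--Pick lemma it has a unique fixed point in $\mathbb H$, which attracts all of
$\mathbb H$ and has a multiplier of modulus less than one (see \cite{omelchenko}). We
call the corresponding $T$-periodic solution $W(t;\lambda)$ the response. By the
implicit function theorem it is holomorphic in $\lambda$ for $\gamma>0$. Hence
$x(t;\lambda)$ is harmonic in $(g,\gamma)$ for each $t$.

\begin{proposition}\label{p2}
Let $g\ge0$, $\gamma>0$ and $T\le\pi$. If $y$ is not constant, the response satisfies
$Q[x]<Q[y]$.
\end{proposition}

\begin{proof}
\emph{Step 1: couplings of zero median, $g=0$.} Define $w,a,b>0$ by
\[
4w^2(1+w^2)=\gamma^2\min y\,\max y,\qquad 2wa=\gamma\min y,\qquad 2wb=\gamma\max y .
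\]
Then $b/a=Q[y]$ and $ab=1+w^2$. Consider the disc of centre $W_c=-w+i(a+b)/2$ and
radius $\varrho=(b-a)/2$. The variable $Z=W-W_c$ satisfies
\[
Z'=Z^2+2W_cZ-\varrho^2+iq,\qquad q=\gamma y-w(a+b),\qquad |q|\le2w\varrho .
\]
Consequently $f=\varrho^2-|Z|^2$ obeys
\begin{equation}\label{disc}
f'=2f\Re Z+4w|Z|^2-2q\Im Z\ \ge\ \Big(2\Re Z-\frac{4w|Z|}{|Z|+\varrho}\Big)f .
\end{equation}
Thus the closed disc is forward invariant and contains the response. By \eqref{disc}
and periodicity, along the response either $f>0$ at all times or $f\equiv0$. In the
second case $q\Im Z\equiv2w\varrho^2$, which forces $|q|\equiv2w\varrho$ and makes the
continuous function $y$ constant. Hence $a<x<b$ at all times, and $Q[x]<Q[y]$.

\emph{Step 2: homogeneous couplings, $\gamma=0$.} We claim that for $g\ge0$ and
$T<\pi$ any $T$-periodic solution in $\mathbb H$ has $Q[x]\le Q[y]$. Let now
$a=\min x$ and $b=\max x$, and suppose that $b/a>Q[y]$. With $\kappa=g\min y/a$ we
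then have
\[
\kappa a\le gy\le\kappa b .
\]
Take a maximal time interval on which $v\ne0$. Since $x'=2xv$, on this interval $x$
moves monotonically between two values $a_1<b_1$ in $[a,b]$. At both ends $v=0$.
Moreover $v'\ge0$ at the end where $x=a_1$, and $v'\le0$ at the end where $x=b_1$.
This gives
\begin{equation}\label{ends}
aa_1\le a_1^2\le1-\kappa a,\qquad bb_1\ge b_1^2\ge1-\kappa b .
\end{equation}
On the interval, $E=(v^2+x^2+1)/x$ satisfies $dE/dx=-gy/x^2$. We integrate from either
end and then use \eqref{ends}:
\begin{align*}
E&\le a_1+\frac{1-\kappa a}{a_1}+\frac{\kappa a}{x}
\le a+\frac1a-\kappa+\frac{\kappa a}{x},\\
E&\le b_1+\frac{1-\kappa b}{b_1}+\frac{\kappa b}{x}
\le b+\frac1b-\kappa+\frac{\kappa b}{x}.
\end{align*}
When these bounds are averaged with weights $(b-x)/(b-a)$ and $(x-a)/(b-a)$, the terms
containing $\kappa$ cancel. We obtain $E\le x+(a+b-x)/(ab)$, or
\[
v^2\le\frac{(x-a)(b-x)}{ab}.
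\]
This also holds trivially where $v=0$. In one period $x$ travels from $a$ to $b$ and
back, so
\[
T\ge2\int_a^b\frac{\sqrt{ab}\;dx}{2x\sqrt{(x-a)(b-x)}}=\pi ,
\]
a contradiction.

\emph{Step 3: a growth bound.} We show that for $T<\pi$, $g\ge0$ and $\gamma>0$,
\begin{equation}\label{grow}
|W(t;\lambda)|\le C(1+|\lambda|),
\end{equation}
where $C$ denotes constants depending only on $y$ and $T$. Fix $t$ and normalize
$u(t)=1$. By \eqref{hill} and the periodicity of $x$, $|u(t-T)|<1$. On $[t-T,t]$ write
$u=l+\phi$, where $l$ is affine and $\phi$ vanishes at both ends. Then $|l|\le1$ and
\[
-\phi''+(\lambda y-1)\phi=(1-\lambda y)\,l .
\]
Multiply by $\bar\phi$, integrate, and subtract the imaginary part from the real part.
Wirtinger's inequality gives
\[
\Big(\frac{\pi^2}{T^2}-1+(g+\gamma)\min y\Big)\|\phi\|_2^2
\le C(1+|\lambda|)\,\|\phi\|_2 .
\]
Hence $\|u\|_2\le C$, and $|W(t)|=|u'(t)|\le2/T+\|u''\|_1\le C(1+|\lambda|)$.

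\emph{Step 4: the whole quadrant.} Fix two times $t_1,t_2$ and consider the harmonic
function
\[
H(\lambda)=x(t_1;\lambda)-Q[y]\,x(t_2;\lambda),\qquad g>0,\ \gamma>0 .
\]
It extends continuously to the edge $g=0$, $\gamma>0$, where it is negative by Step~1.

Suppose first that $T<\pi$, and let $\lambda_n$ tend to a real point $g\ge0$ from
within the quadrant. By \eqref{grow} and \eqref{ric}, a subsequence of the responses
converges uniformly to a $T$-periodic solution with $\gamma=0$ and $x\ge0$. For this
solution $x'=2xv$, so either $x\equiv0$ or Step~2 applies. Therefore
$\limsup H\le0$ at every finite boundary point. In the closed quadrant,
$\Re(e^{i\pi/4}\lambda)^{3/2}\ge\cos(3\pi/8)|\lambda|^{3/2}$. So, by \eqref{grow}, for
each $\alpha>0$ the harmonic function $H-\alpha\Re(e^{i\pi/4}\lambda)^{3/2}$ is
negative for large $|\lambda|$. By the maximum principle it is nonpositive throughout.
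Letting $\alpha\to0$ gives $H\le0$.

If $T=\pi$, apply this conclusion to the inputs $y(\pi t/T_n)$ with $T_n\uparrow\pi$.
At fixed $\lambda$ their responses converge to that of $y$, so again $H\le0$.

In both cases $H$ is not identically zero, by Step~1. The strong maximum principle
gives $H<0$ in the open quadrant. As $t_1$ and $t_2$ were arbitrary, $Q[x]<Q[y]$.
\end{proof}

\subsection{Collective oscillations and the fast frequency}

Closing the loop again, we obtain the first bound.

\begin{theorem}\label{t1}
For all $g\ge0$ and $\gamma>0$, and for every probability measure $m$, each CO of
\eqref{ric}--\eqref{ker} satisfies $\nu_O<\nu_F$. In particular this holds for the MF
\eqref{mf0} at all positive parameter values.
\end{theorem}

\begin{proof}
Suppose that a CO has period $T\le\pi$. If $y$ were constant, the unique periodic
response would be constant too. So $y$ is not constant, and Proposition~\ref{p2} gives
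$Q[x]<Q[y]$. But \eqref{ker} gives $Q[y]\le Q[x]$.
\end{proof}

\section{Separation of slow and fast gamma oscillations}

\subsection{The half-octave bound}

\begin{theorem}\label{t2}
Suppose that $\gamma\tau\le1/2$ and that the fixed point of \eqref{mf} is stable. Then
every CO at the same parameter values satisfies
\begin{equation}\label{ratio}
\frac{\nu_O}{\nu_D}<
\left[\frac{2(1+2\gamma\tau)}{1+x_*^2+(1-2\gamma\tau)\gamma^2/8}\right]^{1/2}
<\sqrt{2(1+2\gamma\tau)} .
\end{equation}
In particular $\nu_O<\sqrt2\,\nu_D$ if, in addition,
\begin{equation}\label{class}
2\gamma\tau\le x_*^2+(1-2\gamma\tau)\gamma^2/8 .
\end{equation}
For a stable fixed point, \eqref{class} holds whenever $\gamma\le x_*/2$ and
$\gamma\tau\le1/6$.
\end{theorem}

\begin{proof}
Theorem~\ref{t1} gives $\nu_O/\nu_D<2/\omega$, and \eqref{om} turns this into
\eqref{ratio}. For the last statement, multiply \eqref{rh} by $\gamma$. When
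$\gamma\tau\le1/6$ the result is
$2\gamma\tau<\frac{53}{36}\gamma^2+\frac59x_*^2$. For $\gamma\le x_*/2$ the right side
is at most $\frac{133}{144}x_*^2$.
\end{proof}

\subsection{Coexisting rhythms that approach the bounds}

The bounds are approached by nearly synchronous cycles. Each population burst is
followed by a brief inhibitory pulse, and such pulses are known to draw neurons
together \cite{borgers}. In the present limit the pulse divides the width of the burst
by $\Phi(z)^2$, where
\[
\Phi(z)=\sum_{n\ge0}\frac{z^n}{(n!)^2},\qquad
z=\pi g\tau=J_0\sqrt K\,\frac{\tau_d}{\tau_m}.
\]
Thus $\Phi(z)$ is the modified Bessel function of order zero evaluated at $2\sqrt z$.
Between bursts the heterogeneity multiplies the width by $e^{\pi\gamma}$. One
therefore expects a stable cycle when $e^{\pi\gamma}<\Phi(z)^2$. Appendix~A proves the
following precise version.

\begin{theorem}\label{t3}
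Fix $z_0>0$ and $0<\delta<1$. There is $\tau_0>0$ such that, if $\tau\le\tau_0$,
$z\le z_0$ and
\begin{equation}\label{window}
2\tau\le\gamma\le(1-\delta)\,\frac2\pi\ln\Phi(z),
\end{equation}
then \eqref{mf} has both a stable focus and an exponentially stable limit cycle. The
cycle depends continuously on the parameters, and
\begin{equation}\label{asym}
\frac{\nu_O}{\nu_F}=1+O(\sqrt\tau),\qquad
\frac{\nu_O}{\nu_D}=\left[\frac{2}{1+x_*^2+\gamma^2/8}\right]^{1/2}+O(\sqrt\tau).
\end{equation}
The implied constants depend only on $z_0$ and $\delta$.
\end{theorem}

\begin{corollary}
The following statements hold for the MF with exponential synapses.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, the supremum of $\nu_O/\nu_F$ over all $g$, $\tau$
and all stable limit cycles is $1$.
\item[(b)] Among parameters satisfying $\gamma\tau\le1/2$ and \eqref{class}, the
ratios $\nu_O/\nu_D$ of a stable limit cycle to a coexisting stable focus fill exactly
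the interval $(0,\sqrt2)$.
\item[(c)] Fix $I_0$, $J_0$, $\Delta_0$, $\tau_m$ and any $\tau_{\max}>0$. The
supremum of $\nu_O/\nu_D$ over all $\tau_d\le\tau_{\max}$ and all COs coexisting with
a stable focus tends to $\sqrt2$ as $K\to\infty$. The same is true if only stable
limit cycles are admitted.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=1/2$. Let $\gamma$ range over an interval
$[\gamma_1,\gamma_2]\subset(0,\infty)$, fix $z$ with $\ln\Phi(z)\ge\pi\gamma_2$, and
let $\tau\to0$ with $g=z/(\pi\tau)$. Then \eqref{window} and \eqref{class} eventually
hold, and $x_*\to0$. The first formula in \eqref{asym}, with Theorem~\ref{t1}, proves
(a). By the second, $\nu_O/\nu_D$ is a continuous function of $\gamma$ that tends
uniformly to $[2/(1+\gamma^2/8)]^{1/2}$. This limit decreases from $\sqrt2$ to $0$ as
$\gamma$ runs over $(0,\infty)$. The intermediate value theorem and Theorem~\ref{t2}
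prove (b).

In (c), $\gamma$ and $x_*$ are $O(K^{-1/4})$ and $\gamma\tau$ is bounded. Stability
and \eqref{rh} then force $\tau=O(K^{-1/4})$, hence $\gamma\tau=O(K^{-1/2})$. By
\eqref{ratio} the supremum is at most $\sqrt2+O(K^{-1/2})$. Conversely, choose
$\tau=\gamma/2$. Then $\tau_d\to0$, while $z=\Delta_0J_0^2/(2\pi I_0)$ does not depend
on $K$. For large $K$ Theorem~\ref{t3} applies, and the ratio tends to $\sqrt2$.
\end{proof}

The coexistence does not require a Hopf bifurcation. Since
$1+2\gamma^2\tau^2\ge2\sqrt2\,\gamma\tau$, condition \eqref{rh} holds for all $g$ and
$\tau$ once $\gamma\ge2/3$. For such $\gamma$ the $(g,\tau)$-plane contains no Hopf
point, and yet Theorem~\ref{t3} provides stable cycles in it.

\subsection{Comparison with the reported parameters}

The main example of \cite{bi} has $I_0=0.25$, $J_0=1$, $\Delta_0=0.3$, $K=1000$,
$\tau_m=15$ ms and $\tau_d=0.06$ ms. This gives $g\simeq3.58$, $\gamma\simeq0.034$,
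$\tau\simeq0.011$, $x_*\simeq0.26$ and $\nu_F\simeq59.7$ Hz. The fast rhythm of about
60 Hz found there is thus already at the limit set by Theorem~\ref{t1}. The polynomial
\eqref{char} gives $\nu_D\simeq43.6$ Hz at this point, and \eqref{ratio} gives
$\nu_O/\nu_D<1.37$.

For these parameters the window \eqref{window}, taken with $\delta=0$, extends from
$\tau_d\simeq0.026$ ms to $\tau_d\simeq0.091$ ms. The numerical continuation in
\cite{bi} places the saddle-node of cycles at $0.028$ ms and the Hopf point at
$0.097$ ms. We have not computed $\tau_0$, so this agreement is only a consistency
check.

\section{Conclusions}

We have shown that the MF of \cite{bi} leaves little freedom for the frequencies of
its two rhythms. The fast one is always below the frequency of an uncoupled neuron. In
the balanced limit with bounded synaptic time, the slow one is asymptotically at most
half an octave lower. Neither constant can be improved.

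At the drive used in \cite{bi}, no delay or synaptic shape can therefore give a
periodic MF solution whose fundamental frequency lies in the third gamma band or in
the ripple range. Further inhibitory populations of the kind described in Appendix~B
do not help, unless one of them is intrinsically faster. Moreover, by \eqref{ratio} a
ratio of $1.75$ between coexisting rhythms requires $\gamma\tau>0.26$. For
$\Delta_0J_0=0.3$ and $\tau_m=15$ ms this means $\tau_d>40$ ms. Wider separations
remain possible if the two rhythms occur at different values of the drive, as they do
under the theta forcing studied in \cite{bi}.

All our statements concern the MF. The identification of the slow rhythm of the sparse
network with $\nu_D$ rests on the simulations of \cite{divolo,bi}, and strong
fluctuations may shift that frequency. Within the MF, we have not bounded the ratio
for $\gamma\tau>1/2$. We also do not know whether $\nu_O<\sqrt2\,\nu_D$ holds without
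condition \eqref{class}, or whether $e^{\pi\gamma}<\Phi(z)^2$ is necessary for a cycle
to exist.

\appendix

\section{Construction of the fast gamma cycle}

Here we prove Theorem~\ref{t3}. The constants $C,c>0$, and those implied by $O(\cdot)$
and $\asymp$, depend only on $z_0$ and $\delta$. Throughout, $\tau$ is small. From
$\ln\Phi(z)\le z$ and \eqref{window} we have $\gamma\le z$, so $\gamma$ and $x_*$ are
bounded.

\subsection{The focus}

Since $\gamma\ge2\tau$, condition \eqref{rh} holds. The coefficients of
$\tau P(\Lambda)$ differ by $O(\tau)$ from those of
$\Lambda^2+\gamma\Lambda+2+2x_*^2+\gamma^2/2$. The two roots of this quadratic are
bounded and at least $2\sqrt2$ apart. Hence the fixed point is a focus with
\begin{equation}\label{omas}
\omega=\sqrt{2+2x_*^2+\gamma^2/4}+O(\tau).
\end{equation}
It remains to find a stable cycle of period $\pi+O(\sqrt\tau)$.

\subsection{Phase and width}

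Put $W=-\cot(\theta+i\varepsilon)$, with $\theta$ taken modulo $\pi$ and
$\varepsilon>0$. These are coordinates on $\mathbb H\setminus\{i\}$, in which
\eqref{mf} becomes
\begin{equation}\label{pw}
\theta'=1-y(gA+\gamma B),\qquad \varepsilon'=y(\gamma A-gB),\qquad \tau y'=x-y,
\end{equation}
with
\[
A=\sin^2\theta\cosh2\varepsilon-\sinh^2\varepsilon,\qquad
B=\sin\theta\cos\theta\sinh2\varepsilon,\qquad
x=\frac{\sinh2\varepsilon}{2(\sin^2\theta+\sinh^2\varepsilon)} .
\]
A burst occurs at $\theta=0$ and has width $\varepsilon$. Write $\Phi=\Phi(z)$ and
define $\mu$ and $h$ by
\[
\mu=e^{\pi\gamma}\Phi^{-2},\qquad
h=\mu\Big[h+\frac{\gamma\tau}{g}(\Phi^2-1)\Big].
\]
By \eqref{window}, $\Phi^{-2}\le\mu\le\Phi^{-2\delta}$. So $1-\mu\asymp z\asymp\Phi^2-1$
and $h\asymp\gamma\tau/g=\pi\gamma\tau^2/z$. We shall use repeatedly that
\begin{equation}\label{scales}
c\tau^3\le h\le C\tau^2,\qquad \gamma\le z,\qquad
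\gamma\tau^2\le Czh,\qquad gh\le Cz\tau .
\end{equation}

We start at $\theta=0$ with \emph{complex} data $\varepsilon=\varepsilon_0$ and
$y=\eta_0/\tau$ in the domain
\[
\mathcal D=\{(\varepsilon_0,\eta_0)\in\mathbb C^2:\ |\varepsilon_0-h|<h/10,\
|\eta_0-\pi/2|<\sqrt\tau\},
\]
and continue the solution to $\theta=\pi$. Working with complex data will give
stability without any estimate of derivatives.

\subsection{First half of the cycle}

Let $y_0(t)=(\pi/\tau)e^{-t/\tau}$, and let $u$ solve $u''=gy_0u$ with $u(0)=0$ and
$u'(0)=1$. The function $F(t)=\Phi(ze^{-t/\tau})$ solves the same equation, so
$u'F-uF'=\Phi$. It follows that $1\le u'\le\Phi$ and $u'(\pi/2)=\Phi+O(z\tau)$. As
reference functions we take
\[
\vartheta=\frac{u}{u'},\qquad
\tilde\varepsilon=\frac{e^{\gamma t}}{u'^2}
\Big(\varepsilon_0+\gamma\int_0^ty_0u^2\,ds\Big),
\]
which satisfy
\[
\vartheta'=1-gy_0\vartheta^2,\qquad
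\tilde\varepsilon'=(\gamma-2gy_0\vartheta)\tilde\varepsilon
+e^{\gamma t}\gamma y_0\vartheta^2 .
\]
On $[0,\pi/2]$ we have $t/\Phi\le\vartheta\le t$, $t-\vartheta\le2z\tau$,
$|\tilde\varepsilon|\asymp h$ and $|\arg\tilde\varepsilon|\le\arcsin(1/10)$. An
integration by parts gives $\int_0^ty_0u^2ds=(\tau/g)(u'^2-1)-\tau y_0u^2$, whence
\begin{equation}\label{ref}
\tilde\varepsilon(\pi/2)=e^{\pi\gamma/2}\Phi^{-2}
\Big[\varepsilon_0+\frac{\gamma\tau}{g}(\Phi^2-1)\Big]+O(zh\tau).
\end{equation}

Consider the largest interval $[0,t_1]\subset[0,\pi/2]$ on which
\begin{equation}\label{boot}
|\theta-\vartheta|\le\beta(t+h),\qquad|\varepsilon-\tilde\varepsilon|\le\beta h .
\end{equation}
The constant $\beta>0$ is chosen so small that \eqref{boot} implies
$|\sin^2\theta+\sinh^2\varepsilon|\ge c(t+h)^2$. On this interval
\begin{equation}\label{basic}
|A|\le C(t+h)^2,\quad |B|\le Ch(t+h),\quad
|x|+(t+h)|\partial_\theta x|+h|\partial_\varepsilon x|\le\frac{Ch}{(t+h)^2}.
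\end{equation}

\emph{The synaptic field.} For $t\ge s\ge\tau$ we have $t/s\le1+(t-s)/\tau$, and hence
\begin{equation}\label{conv}
\frac1\tau\int_\tau^te^{-(t-s)/\tau}s^{-p}\,ds\le Ct^{-p},\qquad p=2,3 .
\end{equation}
Integration of $\tau y'=x-y$ therefore gives $|y|\le Cy_0+Ch/(t+\tau)^2$. Inserting
this in \eqref{pw} and using \eqref{scales}, we find
\begin{equation}\label{der}
|\theta'-1|\le C\frac{(t+h)^2}{(t+\tau)^2},\qquad
|\varepsilon'|\le C\frac{h(t+h)}{(t+\tau)^2}.
\end{equation}
For $t\le\tau$ these bounds give $\theta=t+O((t+h)^3/\tau^2)$ and
$\varepsilon=\varepsilon_0+O(h(t+h)^2/\tau^2)$. Consequently
$x=\varepsilon_0/(t^2+\varepsilon_0^2)+O(h/\tau^2)$, and
\[
\tau e^{t/\tau}y=\eta_0+\arctan\frac{t}{\varepsilon_0}
+O\Big(\frac h\tau\ln\frac\tau h\Big)
=\pi+O\Big(\sqrt\tau+\frac{h}{t+h}\Big).
\]
For $t\ge\tau$, \eqref{basic} and \eqref{der} give $|x'|\le Ch/t^3$. We integrate
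$\tau(y-x)'=-(y-x)-\tau x'$ from time $\tau$ and use \eqref{conv}. With $\chi$ the
indicator function of $\{t\ge\tau\}$, the two ranges together give
\begin{equation}\label{y}
y=y_0+\chi x+\rho,\qquad
|\rho|\le Cy_0\Big(\sqrt\tau+\frac{h}{t+h}\Big)+\frac{C\tau h}{(t+\tau)^3}.
\end{equation}

\emph{The phase.} We have
$(\theta-\vartheta)'=-gy_0(\theta+\vartheta)(\theta-\vartheta)+E_1$, where
\[
E_1=-gy_0(A-\theta^2)-g(\chi x+\rho)A-\gamma yB .
\]
Since $A-\theta^2=O(t^4+h^2)$, the bounds \eqref{scales}, \eqref{basic} and \eqref{y}
give $|E_1|\le C\sqrt\tau$. Also $\int gy_0|\theta+\vartheta|\,dt\le C$. By Gronwall's
inequality,
\begin{equation}\label{th}
|\theta-\vartheta|\le C\sqrt\tau\,t .
\end{equation}

\emph{The width.} Similarly,
$(\varepsilon-\tilde\varepsilon)'=(\gamma-2gy_0\vartheta)(\varepsilon-\tilde\varepsilon)+E_2$,
where
\[
E_2=\gamma y_0(A-e^{\gamma t}\vartheta^2)+\gamma(\chi xA-\varepsilon)+\gamma\rho A
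-gy_0(B-2\vartheta\varepsilon)-g(\chi x+\rho)B .
\]
By \eqref{th},
\[
A-e^{\gamma t}\vartheta^2=O(\sqrt\tau\,t^2+t^3+h^2),\qquad
B-2\vartheta\varepsilon=O\big(ht(\sqrt\tau+t^2)\big),
\]
while $xA=\varepsilon(1+O(h^2/t^2))$ for $t\ge\tau$. Put $L=\ln(1/\tau)$. Up to a
constant factor, the integrals of the moduli of the five terms of $E_2$ are at most
\[
\gamma\tau^{5/2},\qquad \gamma h\tau,\qquad \gamma\tau^{5/2}+\gamma h\tau L,\qquad
zh\sqrt\tau,\qquad zh\sqrt\tau+gh^2L .
\]
Each of these is $O(zh\sqrt\tau)$ by \eqref{scales}. Gronwall's inequality gives
\begin{equation}\label{ep}
|\varepsilon-\tilde\varepsilon|\le Czh\sqrt\tau .
\end{equation}
For small $\tau$, \eqref{th} and \eqref{ep} strictly improve \eqref{boot}, so
$t_1=\pi/2$. At that time $\theta=\pi/2+O(\sqrt\tau)$. Also $y-x=O(\tau h)$ there, by
\eqref{y} and $h\ge c\tau^3$.

\subsection{Second half of the cycle}

Put $\varepsilon_1=\varepsilon(\pi/2)$ and write $\pi-\theta(\pi/2)=\ell\pi/2$, so that
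$\ell=1+O(\sqrt\tau)$. We continue the solution along the segment $\theta=\pi-\ell r$,
where $r=\pi/2-s$ and $0\le s\le\pi/2$:
\[
\frac{d\varepsilon}{ds}=jy(\gamma A-gB),\qquad
\tau\frac{dy}{ds}=j(x-y),\qquad
j=\frac{dt}{ds}=\frac{\ell}{1-y(gA+\gamma B)} .
\]
As long as
\begin{equation}\label{boot2}
|\varepsilon-e^{\gamma s}\varepsilon_1|\le\beta h,\qquad |j-1|\le1/4,
\end{equation}
the bounds \eqref{basic} hold with $r$ in place of $t$. Since $\Re j\ge3/4$ and $r$
decreases, the equation for $y$ gives
\[
|y|\le Ch\min\Big\{\frac1{(r+h)^2},\frac1{\tau(r+h)}\Big\}
\le\frac{Ch}{(r+h)(r+\tau)} .
\]
It follows that $j=\ell(1+O(\tau))$ and $|d\varepsilon/ds|\le Ch$.

For $r\ge\tau$ we then have $|dx/ds|\le Ch/r^3$, and the equation for $y-x$ gives
$|y-x|\le C\tau h/r^3$. Hence $jyA-\varepsilon$ is $O(h\sqrt\tau+h\tau/r)$ for
$r\ge\tau$, and it is $O(h)$ for $r\le\tau$. Moreover $|gyB|\le Cgh^2/(r+\tau)$.
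Therefore
\[
\int\Big|\frac{d\varepsilon}{ds}-\gamma\varepsilon\Big|\,ds
\le C(\gamma h\sqrt\tau+gh^2L)\le Czh\sqrt\tau .
\]
Both conditions in \eqref{boot2} are thus strictly improved, and the solution reaches
$\theta=\pi$. Let $\varepsilon_2$ and $\eta_2$ be the final values of $\varepsilon$ and
$\tau y$. Then $\varepsilon_2=e^{\pi\gamma/2}\varepsilon_1+O(zh\sqrt\tau)$. By
\eqref{ref}, \eqref{ep} and the definition of $h$,
\begin{equation}\label{e2}
\varepsilon_2-h=\mu(\varepsilon_0-h)+O(zh\sqrt\tau).
\end{equation}

Next, $\eta_2=O(\tau h)+\int j(x-y)\,ds$, and $\int|y|\,ds=O(\tau L)$. From
$|\varepsilon-\varepsilon_2|\le Chr$ we get
$x=\varepsilon_2/(\ell^2r^2+\varepsilon_2^2)+O(h/(r+h))$. Consequently
\begin{equation}\label{h2}
\eta_2=\arctan\frac{\pi\ell}{2\varepsilon_2}+O(\tau L)=\frac\pi2+O(\tau L).
\end{equation}

\subsection{The fixed point}

The map $(\varepsilon_0,\eta_0)\mapsto(\varepsilon_2,\eta_2)$ is holomorphic on
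$\mathcal D$. Since $1-\mu\ge cz$, the estimates \eqref{e2} and \eqref{h2} show that
for small $\tau$ it sends $\mathcal D$ into a compact subset of $\mathcal D$. We use
the Earle--Hamilton theorem \cite{earle}: a holomorphic map of a bounded domain in
$\mathbb C^n$ into a compact subset of that domain has a unique fixed point, and its
iterates converge to it at a geometric rate, locally uniformly. In particular the
multipliers of the fixed point have modulus less than one.

Our map commutes with complex conjugation, so its fixed point is real. For real data
the map is the first return map of \eqref{mf} to the section $\theta=0$. The section is
transversal, because $\theta'=1+gy\sinh^2\varepsilon>0$ on it. We have thus found an
exponentially stable limit cycle, with period
\[
T=\frac\pi2+\int_0^{\pi/2}j\,ds=\pi+O(\sqrt\tau).
\]
It depends continuously on the parameters, by uniqueness in $\mathcal D$ and the
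implicit function theorem. Together with \eqref{omas} this proves \eqref{asym} and
Theorem~\ref{t3}.

\section{Several inhibitory populations}

Consider $n$ populations with free frequencies $\nu_F^{(1)},\dots,\nu_F^{(n)}$. Assume
that within each population the total inhibitory input is scaled from neuron to neuron
by one Lorentzian factor. In the time unit of the fastest population the MF is
\[
W_i'=\alpha_i\big(W_i^2+1-(g_i-\mathrm i\gamma_i)y_i\big),\qquad
y_i(t)=\sum_{l=1}^n\int_{[0,\infty)}x_l(t-s)\,m_{il}(ds).
\]
Here $\alpha_i=\nu_F^{(i)}/\max_l\nu_F^{(l)}\le1$, $g_i\ge0$ and $\gamma_i>0$. The
$m_{il}$ are finite nonnegative measures, and for each $i$ they are not all zero. This
also covers one population whose in-degrees follow a finite mixture of Lorentzians
with nonnegative medians.

\emph{Every CO of this system satisfies $\nu_O<\max_i\nu_F^{(i)}$.} Indeed, suppose
that a CO has period $T\le\pi$, and choose $i$ for which $Q[x_i]$ is largest. Then
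$Q[x_i]>1$, since otherwise all inputs, and hence all responses, would be constant. In
particular $y_i$ is not constant. As a positive combination of translates of the
$x_l$, it satisfies $Q[y_i]\le Q[x_i]$. In the time $\alpha_it$ the period is
$\alpha_iT\le\pi$, so Proposition~\ref{p2} gives $Q[x_i]<Q[y_i]$, a contradiction.

\end{document}
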